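\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ML}{\mathcal{M}}

\title{\bf Posterior Convergence in Overfitted\\ Functional Mixed Membership Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional mixed membership models describe each curve as a convex combination of dependent Gaussian features. Their consistency theory conditions on the allocations, and the behavior of the posterior when too many features are fitted has been left open. In this paper, we determine that behavior when the allocations, their Dirichlet concentration, and the covariance structure are all unknown, on an unbounded parameter space. Under two explicit rank conditions, the posterior has a phase transition at $c=d/2$, where $c$ is the Dirichlet hyperparameter of the feature weights and $d$ is the number of mean and loading coefficients of one feature. Below this value, redundant features have weights of exact order $N^{-1/2}$ and the true features are recovered at the parametric rate. Above it, true features split into copies at distances of exact order $N^{-1/4}$. We also find the exact order of the Bayes factors, and conclude that the number of features is selected consistently for every $c$. For arbitrary cross-covariances, we prove consistency, give a sufficient condition for emptying, and show that the exact rates can change.
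\end{abstract}

\section{Introduction}

Mixed membership models let a statistical unit share in several latent types at once \citep{blei}. \citet{marco} brought this idea to functional data. In their model, a sample path is a convex combination of $K$ Gaussian processes, called features, and the allocation of each path to the features is drawn from a Dirichlet distribution. The features may be correlated, so the covariance of a path is a quadratic function of its allocation.

In applications, neither the allocations nor $K$ are known. \citet{marco} proved weak posterior consistency with both of them given. They observed that information criteria tend to select too many features, and they closed by asking what the posterior does in that event. The question was raised again by \citet{telesca}. It matters for interpretation: a surplus feature might be emptied, might duplicate a true feature, or might enter into an entirely different description of the same data.

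For finite mixtures, the corresponding theory is well developed. \citet{chen} and \citet{nguyen13} established the $N^{-1/4}$ rate for overfitted mixing measures. \citet{rm} showed that, under a strong identifiability condition, extra components are emptied when the Dirichlet hyperparameter is less than half the dimension of a component, and are not emptied when it is greater. Strong identifiability fails for Gaussian components with unknown means and covariances \citep{ho}. None of these results applies to mixed membership, where the law of an observation is a continuous Gaussian mixture that depends nonlinearly on the feature weights.

Most theory for mixed membership concerns admixture models, in which each of several repeated measurements is drawn from a single type. It includes contraction rates \citep{nguyen15,do,nguyenho}, marginal likelihood asymptotics \citep{hayashi}, and hyperparameter thresholds for variational inference \citep{nakajima}. Convex combinations of fixed vertices observed with additive noise are studied by \citet{wu} and \citet{chakraborty}. For random features, the closest work is that of \citet{dharmawan}, who prove identifiability for scalar data with two independent features. We know of no earlier result on the overfitted posterior for random features.

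In this paper, we answer the question of \citet{marco} under two rank conditions on the true features. Both conditions hold for almost every parameter when the basis is large enough relative to the true numbers of features and eigenfunctions. We show that emptying and duplication are the only ways to overfit, that the prior decides between them at a sharp threshold, and that the Bayes factor removes the surplus features in either case. The rates in the two phases have matching upper and lower bounds, with no logarithmic loss. No compactness is imposed, which lets us treat the heavy-tailed shrinkage priors used in practice.

The main step is a global inverse bound, which says that finitely many bounded statistics detect every departure from the truth at its natural scale. We prove it by a compactness argument of a kind familiar from finite mixtures \citep{nguyen13,wei}. Here, however, the analogue of strong identifiability has to be proved. A duplicated feature acts on the true law as a second-order differential operator, a light feature as a jump operator, and a feature escaping to infinity as a killing term. We show that these effects cannot cancel against one another or against changes in the true features, using the Markov--Krein identity for Dirichlet means \citep{cr} and the positivity of the covariance.

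Section \ref{sec:model} sets out the model, the priors, and a distance suited to overfitting. Section \ref{sec:post} states the main results. Section \ref{sec:cov} examines the role of the covariance structure, and Section \ref{sec:disc} discusses limitations. All proofs are in Appendix \ref{app}.

\section{Functional Mixed Membership with Redundant Features}\label{sec:model}

\subsection{Sampling Model}

We use the model of \citet{marco}. Curves are expanded in $P$ basis functions, and $S_i\in\R^{P\times n_i}$ contains the values of these functions at the $n_i$ points where curve $i$ is observed. Feature $k$ is described by a matrix $\Theta_k=(\nu_k,\Phi_k)$, with mean coefficients $\nu_k\in\R^P$ and loadings $\Phi_k\in\R^{P\times M}$. One feature therefore has
\[
d=P(M+1)
\]
coefficients. Independently for $i=1,\dots,N$, we observe
\begin{equation}\label{eq:model}
Y_i=S_i'X_i+\sigma\varepsilon_i,\qquad X_i=\sum_{k=1}^K Z_{ik}\Theta_k\xi_i,\qquad \xi_i=(1,\chi_i')',
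\end{equation}
where $Z_i\sim\Dir(\alpha)$, $\chi_i\sim\mathcal N(0,I_M)$ and $\varepsilon_i\sim\mathcal N(0,I_{n_i})$ are independent and unobserved. We call $\alpha_k$ the \emph{weight} of feature $k$, and $\tau=\sum_k\alpha_k$ the concentration. The parameter $\omega=(\alpha,\Theta_1,\dots,\Theta_K,\sigma)$ ranges over $\Omega_K=(0,\infty)^K\times\R^{Kd}\times(0,\infty)$.

For $z\in\R^K$, let
\[
\nu(z)=\sum_k z_k\nu_k,\qquad \Phi(z)=\sum_kz_k\Phi_k,\qquad C(z)=\Phi(z)\Phi(z)'.
\]
Given $Z_i=z$, we have $X_i\sim\mathcal N(\nu(z),C(z))$. The loadings thus enter the likelihood only through the coefficients of $C$, which are the covariances $\Phi_k\Phi_k'$ and the symmetrized cross-covariances $\Phi_k\Phi_l'+\Phi_l\Phi_k'$. We write $|\cdot|$ for the Euclidean norm of a vector, a matrix, or an array of coefficients.

The data are generated by $\omega^0\in\Omega_{K_0}$, where $K_0\ge2$. The true loadings may contain zero columns, so $M$ is allowed to be too large as well. Constants in $\lesssim$ and $\asymp$ may depend on $\omega^0$, $K$, $M$, the design bounds, and the prior.

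\subsection{Prior Distributions}

Following \citet{marco}, the prior $\Pi$ sets $\alpha=\tau\pi$, where
\[
\pi\sim\Dir(c,\dots,c),\qquad c>0.
\]
The variables $\pi,\tau,\sigma,\Theta_1,\dots,\Theta_K$ are independent. Both $\tau$ and $\sigma$ have continuous positive densities on $(0,\infty)$. The $\Theta_k$ have a common continuous positive density on $\R^d$. We require this density, and its marginal on every linear subspace, to be bounded.

These requirements hold for every mixture of nondegenerate Gaussians whose largest precision eigenvalue has moments of all orders. They therefore cover the multiplicative gamma prior that \citet{marco} place on the loadings. They also cover their random walk prior on the means, once its first coefficient is given a proper Gaussian prior. Some such change is necessary. If $t\ge2$ is added to every coefficient of $\nu_1$, the likelihood of a curve remains at least a constant multiple of $\Pr(Z_{i1}\le1/t)\asymp t^{-\alpha_1}$. Since $\{N\alpha_1\le1\}$ has positive prior probability, a flat prior on $t$ gives an improper posterior.

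\subsection{Merging Redundant Features}

For a parameter $\bar\omega$ with exactly $K_0$ features, define
\[
\delta(\bar\omega)=\big|(\bar\alpha,\bar\nu,\bar C,\bar\sigma)-(\alpha^0,\nu^0,C^0,\sigma^0)\big|.
\]
Now let $\omega\in\Omega_K$ with $K\ge K_0$. A \emph{grouping} is a partition of $\{1,\dots,K\}$ into nonempty labeled sets $I_1,\dots,I_{K_0}$. The \emph{leader} $j_k$ of $I_k$ is its member of largest weight, with ties broken by index. The remaining $K-K_0$ features are \emph{redundant}. For $j\in I_k$, put $\Delta_j=\Theta_j-\Theta_{j_k}$. The \emph{merged} parameter $\bar\omega$ has $\bar\sigma=\sigma$ and
\[
\bar\alpha_k=\sum_{j\in I_k}\alpha_j,\qquad
\bar\Theta_k=\Theta_{j_k}+\frac1{\bar\alpha_k}\sum_{j\in I_k}\alpha_j\Delta_j\mathbf 1\{|\Delta_j|\le1\}.
\]
We measure the distance from $\omega$ to the truth by
\begin{equation}\label{eq:D}
D(\omega)=1\wedge\min_{\text{groupings}}\Big\{\delta(\bar\omega)+\sum_{j\text{ redundant}}\alpha_j\log(1+|\Delta_j|^2)\Big\},
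\end{equation}
and we set $D=1$ when $K<K_0$. Unless stated otherwise, leaders and redundant features refer to the first grouping that attains the minimum. A small value of $D$ means that the merged model is accurate, and that each redundant feature is either light or close to its leader.

\section{Posterior Inference}\label{sec:post}

\subsection{Identifiability and Posterior Consistency}

Let $U\subset\R^P$ be the span of the columns of $\Phi_1^0,\dots,\Phi_{K_0}^0$. We use the following assumptions.

\begin{assumption}\label{a:design}
We have $P<n_i\le n_{\max}$, and the eigenvalues of $S_iS_i'$ are bounded away from zero and infinity, uniformly in $i$.
\end{assumption}

\begin{assumption}\label{a:conc}
The means $\nu_1^0,\dots,\nu_{K_0}^0$ are affinely independent modulo $U$.
\end{assumption}

\begin{assumption}\label{a:range}
No nonzero vector lies in the range of $C^0(z)$ for every $z$ in the open simplex.
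\end{assumption}

Assumption \ref{a:conc} excludes the concurvity between means and loadings noted by \citet{marco}. Assumption \ref{a:range} says that no direction of variation is common to all allocations. Suppose that the true loadings use $M_0$ columns. Both assumptions then hold if the $K_0-1$ differences $\nu_k^0-\nu_1^0$ and the $K_0M_0$ loading vectors are linearly independent. This is the case for almost every parameter when $P\ge K_0(M_0+1)-1$.

\begin{lemma}\label{lem:ident}
Let Assumption \ref{a:conc} hold, fix $K$, and let $\omega_n\in\Omega_K$ have $\sigma=\sigma^0$. If the law of $X_i$ under $\omega_n$ converges weakly to its law under $\omega^0$, then $D(\omega_n)\to0$.
\end{lemma}

In particular, a model with any finite number of features reproduces the true law only by splitting true features into identical copies. This is compatible with the rescaling problem of \citet{marco}, because their rescaling does not preserve the Dirichlet family, as \citet{dharmawan} observe in the scalar case. The next lemma is the quantitative version.

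\begin{lemma}\label{lem:inverse}
Let Assumptions \ref{a:design}--\ref{a:range} hold and fix $K$. There are $\gamma>0$, an integer $\ell$, and uniformly bounded functions $T_i:\R^{n_i}\to\R^\ell$ such that $\bar T_N=N^{-1}\sum_{i\le N}T_i(Y_i)$ satisfies
\[
|\E_\omega\bar T_N-\E_{\omega^0}\bar T_N|\ge\gamma D(\omega)\qquad\text{for all $N$ and all }\omega\in\Omega_K.
\]
Without Assumption \ref{a:range}, this remains true for $K=K_0$. It also remains true for every $K$ on the set $\{D\ge\eta\}$, with $\gamma,\ell,T_i$ depending on $\eta>0$.
\end{lemma}

We say that a statement holds \emph{with high posterior probability} if its posterior probability tends to one, in probability under $\omega^0$. Let $\bar Z_{ik}=\sum_{j\in I_k}Z_{ij}$ denote the merged allocations.

\begin{theorem}\label{thm:cons}
Let Assumptions \ref{a:design} and \ref{a:conc} hold, and let $K\ge K_0$ and $c>0$. For every $\eta>0$, we have $D<\eta$ with high posterior probability. Moreover, for each fixed $i$ and each continuous function $\varphi$ on the closed simplex,
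\[
\E[\varphi(\bar Z_i)\mid Y_1,\dots,Y_N]-\E_{\omega^0}[\varphi(Z_i)\mid Y_i]\to0\quad\text{in probability}.
\]
\end{theorem}

Thus inference on an individual allocation is asymptotically the same as if the true population parameter were known.

\subsection{The Phase Transition in Overfitted Models}

Our main result determines what happens to the redundant features.

\begin{theorem}\label{thm:phase}
Let Assumptions \ref{a:design}--\ref{a:range} hold, let $K\ge K_0$, and let $L_N\to\infty$ arbitrarily slowly. With high posterior probability,
\[
D(\omega)\le L_NN^{-1/2},
\]
and every redundant feature $j\in I_k$ behaves as follows.
\begin{enumerate}
\item[(i)] If $c<d/2$, then $L_N^{-1}N^{-1/2}\le\alpha_j\le L_NN^{-1/2}$. In addition, the $K_0$ heaviest features, suitably ordered and without merging, form a parameter with $\delta\le L_NN^{-1/2}$.
\item[(ii)] If $c=d/2$, then $N^{-1/2+1/L_N}\le\alpha_j\le N^{-1/L_N}$.
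\item[(iii)] If $c>d/2$, then $\alpha_j\ge L_N^{-1}$ and
\[
L_N^{-1}N^{-1/4}\le|\nu_j-\nu_{j_k}|\le|\Theta_j-\Theta_{j_k}|\le L_NN^{-1/4}.
\]
\end{enumerate}
\end{theorem}

The threshold has the form found by \citet{rm} for finite mixtures. It counts every fitted loading, including the superfluous ones, although the loadings themselves are not identifiable. The uniform prior $c=1$ falls under (i) whenever $d>2$. In all three cases, merging recovers the weights, means, covariances, and symmetrized cross-covariances at the rate $N^{-1/2}$.

\subsection{Selecting the Number of Features}

Let $\mathcal L_N(\omega)$ be the likelihood ratio of $\omega$ to $\omega^0$, with all latent variables integrated out, and let $\ML_K=\int\mathcal L_N\,d\Pi$ over $\Omega_K$. Define
\[
J_N=\begin{cases}N^{-c/2},&c<d/2,\\ N^{-d/4}\log N,&c=d/2,\\ N^{-d/4},&c>d/2.\end{cases}
\]

\begin{theorem}\label{thm:bf}
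Under Assumptions \ref{a:design}--\ref{a:range}, for every $K\ge K_0$,
\[
\log(\ML_K/\ML_{K_0})=(K-K_0)\log J_N+O_P(1).
\]
For $K<K_0$, we have $\ML_K/\ML_{K_0}=O_P(e^{-aN})$ for some $a>0$. Hence, for every $c>0$ and every finitely supported prior on $K$ that gives mass to $K_0$, we have $K=K_0$ with high posterior probability.
\end{theorem}

To leading order, a surplus feature costs $\tfrac12\min(c,d/2)\log N$ in log marginal likelihood. Counting its parameters would give $\tfrac12(d+1)\log N$.

\section{Effects of the Covariance Structure}\label{sec:cov}

Throughout this section, the true loadings vanish outside their first $M_0$ columns.

\subsection{Selecting the Number of Eigenfunctions}

Under a stronger condition than Assumption \ref{a:range}, still generic when $P\ge2M_0$, the whole expansion is explicit. Write $\ML_{K,M}$ for $\ML_K$ when $M$ columns are fitted.

\begin{corollary}\label{cor:M}
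Let Assumptions \ref{a:design} and \ref{a:conc} hold, and suppose that $(\Phi_k^0,\Phi_l^0)$ has rank $2M_0$ for all $k\ne l$. For $K\ge K_0$ and $M\ge M_0$,
\begin{gather*}
\log\ML_{K,M}=-\tfrac12\lambda_M\log N+(K-K_0)\log J_N+O_P(1),\\
\lambda_M=K_0(P+1)+1+\tfrac12M_0(M_0+1)+\tfrac12(K_0P-M_0)(M+M_0).
\end{gather*}
The merged cross-covariances $\bar\Phi_k\bar\Phi_l'$ are recovered at the rate $N^{-1/2}$ without symmetrization. Under any finitely supported prior on $(K,M)$ that gives mass to $(K_0,M_0)$, this pair is selected with high posterior probability.
\end{corollary}

\subsection{Arbitrary Cross-Covariances}

Assumption \ref{a:range} fails when the features are independent and not all deterministic. Redundant features are nevertheless emptied if the fitted model is rich enough.

\begin{theorem}\label{thm:general}
Let Assumptions \ref{a:design} and \ref{a:conc} hold, and let $K>K_0$. Put
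\[
r=\dim U,\qquad d_\perp=(P-r)(M+1),\qquad b=\tfrac12K_0\{PM_0+r(M+2)\}.
\]
Suppose that $c+b<d_\perp/2$, and let $\beta=b/(d_\perp/2-c)$. For every $L_N\to\infty$, with high posterior probability, all but the $K_0$ largest weights are at most $L_NN^{-(1-\beta)/2}$.
\end{theorem}

In the saturated model $M=KP$, with the other quantities fixed, the condition holds for all large $P$ and $\beta=O(1/P)$. The exact rates of Section \ref{sec:post}, on the other hand, do depend on Assumption \ref{a:range}.

\begin{proposition}\label{prop:example}
Let Assumptions \ref{a:design} and \ref{a:conc} hold with $K_0=M=2$, $\operatorname{rank}\Phi_1^0=2$, and $\Phi_2^0=0$. For every $c>0$,
\[
\log(\ML_3/\ML_2)\ge-\big(\tfrac d4-\tfrac18\big)\log N-O_P(1).
\]
The expansion in Theorem \ref{thm:bf} therefore fails for $c>d/2-1/4$.
\end{proposition}

\section{Discussion}\label{sec:disc}

Our results support two ways of working with an unknown number of features. One may fit a generous $K$ with $c<d/2$ and discard the light features, or one may compare marginal likelihoods. Both recover the features at the parametric rate, and neither requires an observation that belongs entirely to one feature.

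The theory has several limits. It assumes Dirichlet allocations, and it does not cover concurvity or $K_0=1$. We have not found the exact threshold when Assumption \ref{a:range} fails. The constants depend on the truth, and the finite-sample bounds of \citet{dharmawan} indicate that they can be large for poorly separated features.

It is also essential to Lemma \ref{lem:ident} that $K$ be finite. The mean of a Dirichlet process with concentration $a$ and arcsine base distribution has the $\mathrm{Beta}(a+\frac12,a+\frac12)$ law \citep{cm}. A continuum of features can therefore imitate two features exactly, and nonparametric versions of the model will need a different argument.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}

We drop the index $i$ from $X_i,Z_i,\xi_i$. For $Z\sim\Dir(\alpha)$ with concentration $\tau$, we use four standard facts.
\begin{enumerate}
\item[(D1)] We may write $Z_j=\gamma_j/\Gamma$, where the $\gamma_j\sim\mathrm{Gamma}(\alpha_j,1)$ are independent and $\Gamma=\sum_j\gamma_j$ is independent of $Z$. Since $\E e^{-t\gamma_j}=(1+t)^{-\alpha_j}$, we have $t\gamma_j\to0$ in probability whenever $\alpha_j\log(1+t)\to0$.
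\item[(D2)] For a partition $(I_k)$, the vector of sums $\bar Z_k=\sum_{j\in I_k}Z_j$ and the vectors $(V_j)_{j\in I_k}=(Z_j/\bar Z_k)_{j\in I_k}$ are independent. They are Dirichlet with parameters $(\sum_{j\in I_k}\alpha_j)_k$ and $(\alpha_j)_{j\in I_k}$.
\item[(D3)] For fixed vectors $\theta_j$, the sum $\sum_jZ_j\theta_j$ has mean $\bar\theta=\sum_j\alpha_j\theta_j/\tau$ and total variance $\sum_j\alpha_j|\theta_j-\bar\theta|^2/\{\tau(\tau+1)\}$.
\item[(D4)] For real $w_j$ and $\operatorname{Im}x>0$, the Markov--Krein identity \citep{cr} states that, with principal branches,
\[
\E\Big(x-\sum_jZ_jw_j\Big)^{-\tau}=\prod_j(x-w_j)^{-\alpha_j}.
\]
\end{enumerate}
We combine (D4) with the following observation.
\begin{enumerate}
\item[(B)] If $h$ is integrable and real analytic on $(0,1)$ and $s>0$, then $\int_0^1(x-w)^{-s}h(w)\,dw$ stays bounded as $x$ tends from the upper half-plane to a real $x_0\notin\{0,1\}$.
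\end{enumerate}
This is clear for $x_0\notin[0,1]$. Otherwise, deform the path of integration near $x_0$ into the lower half-plane.

A \emph{$k$-coordinate} is an affine function $\zeta$ on $\R^P$ that is constant along $U$ and satisfies $\zeta(\nu_l^0)=\mathbf 1\{l=k\}$ for all $l$. Such functions exist by Assumption \ref{a:conc}. Under $\omega^0$,
\[
\zeta(X)=Z_k\sim\mathrm{Beta}(\alpha_k^0,\tau^0-\alpha_k^0).
\]
We may add to $\zeta$ any affine function that vanishes on $U+\operatorname{aff}(\nu_1^0,\dots,\nu_{K_0}^0)$. This has two consequences.
\begin{enumerate}
\item[(C)] The gradients of the coordinates span $U^\perp$. If $\zeta(x)\in\{0,1\}$ for every $k$ and every $k$-coordinate $\zeta$, then $x\in\nu_l^0+U$ for some $l$.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:ident}}

\emph{Step 1: Beta combinations.} Suppose that $\sum_jZ_jw_j\sim\mathrm{Beta}(a,b)$. By (B), the left side of (D4) is bounded near every real point other than $0$ and $1$. The right side is unbounded near each $w_j$. Hence every $w_j$ is $0$ or $1$, and (D2) gives $\sum_{j:w_j=1}\alpha_j=a$.

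\emph{Step 2: Gaussian combinations.} Let $F_j$ be jointly Gaussian scalars, and let $V$ be an independent Dirichlet vector with concentration $a$. We claim that if $\sum_jV_jF_j$ is Gaussian, possibly degenerate, then the $F_j$ are almost surely equal.

Let $m(v)$ and $q(v)$ be the mean and variance of $\sum_jv_jF_j$, and let $e_j$ denote the unit vectors. Put $q^*=\max_jq(e_j)$ and $m^*=\max\{m(e_j):q(e_j)=q^*\}$. Choose $B\ge0$ with $m(e_j)-m^*\le B\{q^*-q(e_j)\}$ for all $j$. Since $q$ is convex, $q\le q^*$ and $m-m^*\le B(q^*-q)$ on the simplex. Consider
\[
h(t)=\E\exp\big[t\{m(V)-m^*\}-\tfrac12t^2\{q^*-q(V)\}\big].
\]
For $t\ge2B$, the exponent is nonpositive. Restricting $V$ to a $t^{-2}$-neighborhood of a vertex that attains $(m^*,q^*)$ gives $h(t)\gtrsim t^{-2a}$ as $t\to\infty$. By hypothesis, $\log h$ is a polynomial that vanishes at zero, so $h\equiv1$. Taking $t>2B$ now forces $q\equiv q^*$ and $m\equiv m^*$ on the simplex. Every difference $F_j-F_l$ thus has mean and variance zero.

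\emph{Step 3: Identifiability.} Suppose that $X$ has the same law under $\omega$ and $\omega^0$. For each coordinate $\zeta$, the variable $\zeta(X)$ is bounded, so its conditional Gaussian variance given $Z$ is zero. By (C), every $\Phi_j$ has its columns in $U$. Step 1 and (C) show that each $\nu_j$ lies in some $\nu_k^0+U$. This defines groups $I_k$, and Step 1 gives $\sum_{j\in I_k}\alpha_j=\alpha_k^0$.

By (D2), $X=\sum_k\bar Z_kG_k$, where the $G_k=\sum_{j\in I_k}V_j\Theta_j\xi$ are jointly independent of $\bar Z$. The vector $\bar Z$ is the same function of $X$ as $Z$ is under $\omega^0$. Therefore $\sum_kz_kG_k\sim\mathcal N(\nu^0(z),C^0(z))$ for almost every $z$, and by continuity on the closed simplex. Taking $z=e_k$ and applying Step 2 to each component shows that the $\Theta_j$, $j\in I_k$, coincide. Their common values have mean map $\nu^0$ and covariance map $C^0$.

\emph{Step 4: Limits.} It is enough to prove $D(\omega_n)\to0$ along a further subsequence of any subsequence. We suppress $n$, and assume that all weights and matrix entries converge in the extended real line.

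A normal variable leaves every bounded set in probability when its mean or variance diverges. Tightness of $X$ therefore implies tightness of $\sum_jZ_j\Theta_j$. Fix a $1$-coordinate $\zeta$, and put $w_j=\zeta(\nu_j)$ and $W=\sum_jZ_jw_j$. The limit of $\zeta(X)$ is bounded, so its conditional variance tends to zero in probability. Hence $W$ converges to a Beta law.

If $\tau\to\infty$, then $\Gamma W/\tau=\sum_j\gamma_jw_j/\tau$ has the same limit. This limit is then infinitely divisible, which is impossible for a bounded nondegenerate law.

Suppose that $\tau\to0$. Choose $0<x<y<1$ such that $[x,y]$ contains no limit of a $w_j$. The ratios $r_j=(w_j-y)/(w_j-x)$ have finite positive limits, and
\[
\{W\le x\}=\Big\{\sum_j\gamma_j(w_j-x)\le0\Big\},\qquad
\{W\le y\}=\Big\{\sum_jr_j\gamma_j(w_j-x)\le0\Big\}.
\]
The Kullback--Leibler divergence between the laws of $(r_j\gamma_j)_j$ and $(\gamma_j)_j$ is $\sum_j\alpha_j(r_j-1-\log r_j)\to0$. Thus $\Pr(x<W\le y)\to0$, which again contradicts the Beta limit.

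So $\tau$ has a finite positive limit, and $\sum_j\gamma_j\Theta_j$ is tight. An entry $\sum_j\gamma_j\theta_j$ has a characteristic function of modulus $\prod_j(1+t^2\theta_j^2)^{-\alpha_j/2}$. By tightness, this tends to one as $t\to0$, uniformly in $n$. If $|\theta_j|\to\infty$, then $\log(1+t^2\theta_j^2)\sim\log(1+\theta_j^2)$ for each fixed $t\ne0$. It follows that $\alpha_j\log(1+|\Theta_j|^2)\to0$ whenever $|\Theta_j|\to\infty$.

Features with positive limiting weight consequently have finite limits, and by (D1) the other features do not affect the limit of $X$. Apply Step 3 to the limiting model, and add the features of vanishing weight to $I_1$. For this grouping, every term in \eqref{eq:D} tends to zero. \hfill$\square$

\subsection{The Linearized Model}

Let $\Theta_k^*=(\nu_k^0,\Phi_k^*)$, $k\le K_0$, be any matrices with covariance map $C^0$. In this subsection, $Z\sim\Dir(\alpha^0)$, $\tau=\tau^0$, and $X=\sum_kZ_k\Theta_k^*\xi$. By (D2), adding a feature $\Theta$ of weight $t$ replaces $X$ by $(1-B)X+B\Theta\xi$, with an independent $B\sim\mathrm{Beta}(t,\tau)$. The derivative of $\E f(X)$ at $t=0$ is therefore
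\[
\T_\Theta f=\int_0^1\E\big[f((1-s)X+s\Theta\xi)-f(X)\big]\frac{(1-s)^{\tau-1}}s\,ds.
\]
Adding $\Theta_k^*$ merely increases $\alpha_k^0$, so $\T_{\Theta_k^*}f=\operatorname{Cov}(f(X),\log Z_k)$. If we apply (D2) with the new feature grouped together with feature $k$, we obtain
\begin{equation}\label{eq:within}
(\T_{\Theta_k^*+\Delta}-\T_{\Theta_k^*})f=\int_0^1\E\big[f(X+sZ_k\Delta\xi)-f(X)\big]\mu_k(ds),\qquad
\mu_k(ds)=\frac{(1-s)^{\alpha_k^0-1}}s\,ds.
\end{equation}

Let $\dot\alpha\in\R^{K_0}$, let $\dot\nu:\R^{K_0}\to\R^P$ be linear, and let $\dot C$ be a homogeneous quadratic map from $\R^{K_0}$ to symmetric matrices such that
\begin{equation}\label{eq:cone}
u'\dot C(z)u\ge0\quad\text{whenever $z\in\R^{K_0}$ and }C^0(z)u=0.
\end{equation}
Let $H_k$ be centered Gaussian $P\times(M+1)$ matrices independent of $(Z,\xi)$. Let $\Theta_j$ be finitely many matrices outside $\{\Theta_1^*,\dots,\Theta_{K_0}^*\}$, and let $\rho_j,\rho_\infty\ge0$. Define
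\begin{align}
\Lambda f={}&\sum_k\dot\alpha_k\T_{\Theta_k^*}f+\E\Big[\nabla f(X)'\dot\nu(Z)+\tfrac12\operatorname{tr}\{\nabla^2f(X)\dot C(Z)\}\Big]\nonumber\\
&+\tfrac12\sum_k\E\big[Z_k^2(H_k\xi)'\nabla^2f(X)H_k\xi\big]+\sum_j\rho_j\T_{\Theta_j}f-\rho_\infty\E f(X).\label{eq:Lambda}
\end{align}

\begin{lemma}\label{lem:tangent}
Let Assumptions \ref{a:conc} and \ref{a:range} hold. If $\Lambda f=0$ for every Schwartz function $f$, then $\dot\alpha,\dot\nu,\dot C,H_k,\rho_j,\rho_\infty$ all vanish. Assumption \ref{a:range} is not needed if the $H_k$ and $\rho_j$ are already known to vanish.
\end{lemma}

\noindent\emph{Proof.} By smooth truncation and dominated convergence, $\Lambda f=0$ for every smooth $f$ that grows at most exponentially together with its first two derivatives. The choice $f=1$ gives $\rho_\infty=0$. Discard the indices with $\rho_j=0$.

\emph{Step 1: One coordinate.} Let $\zeta$ be a $k$-coordinate with gradient $u$. Put $W=Z_k\sim\mathrm{Beta}(a,b)$, and take $f=\varphi\circ\zeta$. If $\zeta(\Theta\xi)$ equals a constant $w$, write $\T_{(w)}\varphi$ for $\T_\Theta f$. Then
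\begin{equation}\label{eq:oned}
0=\dot\alpha_k\T_{(1)}\varphi+\sum_{l\ne k}\dot\alpha_l\T_{(0)}\varphi+\E\big[m_1(W)\varphi'(W)+\tfrac12m_2(W)\varphi''(W)\big]+\sum_j\rho_j\T_{\Theta_j}f,
\end{equation}
where $m_1$ and $m_2$ are defined as follows. Write $Z=We_k+(1-W)\tilde Z$, with $\tilde Z$ independent of $W$. For real $w$, put $Z^w=we_k+(1-w)\tilde Z$ and
\[
m_1(w)=\E\,u'\dot\nu(Z^w),\qquad m_2(w)=\E\Big[u'\dot C(Z^w)u+\sum_l(Z_l^w)^2|H_l'u|^2\Big].
\]
The function $m_1$ is affine, and $m_2$ is a polynomial of degree at most two. Since $u\in U^\perp$, condition \eqref{eq:cone} makes $m_2$ nonnegative on the whole real line.

First take a smooth nonnegative $\varphi$, with bounded derivatives, whose zero set is $[0,1]$. Only the last sum in \eqref{eq:oned} remains, and its terms are nonnegative. Hence $(1-s)W+s\zeta(\Theta_j\xi)\in[0,1]$ almost surely, for almost every $s$. Letting $s\to1$ shows that the Gaussian variable $\zeta(\Theta_j\xi)$ is a constant $w_j\in[0,1]$.

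Next take $\varphi(w)=(x-w)^{-\tau}$ with $\operatorname{Im}x>0$. Let $W_{t,w}$ be obtained from $W$ by adding an atom of weight $t$ at $w$. By (D4),
\[
\E(x-W_{t,w})^{-\tau-t}-\E(x-W_{t,0})^{-\tau-t}=x^{-b}(x-1)^{-a}\{(x-w)^{-t}-x^{-t}\}.
\]
Subtract $\E(x-W)^{-\tau-t}$ from each expectation, divide by $t$, and let $t\to0$. This gives
\[
\T_{(w)}\varphi-\T_{(0)}\varphi=x^{-b}(x-1)^{-a}\{\log x-\log(x-w)\}.
\]
Suppose that some $w_j$ lies in $(0,1)$, and let $x\to w_j$. The atoms at this point contribute $\log(x-w_j)$ to \eqref{eq:oned}, with a coefficient that has a nonzero limit. All other terms stay bounded by (B). This is impossible, so every $w_j$ is $0$ or $1$.

Finally take $\varphi(w)=e^{tw}$, divide \eqref{eq:oned} by $\E e^{tW}$, and let $t\to\infty$. Under the tilted law, $W\to1$ and $|\log W|+|\log(1-W)|$ has mean $O(\log t)$. Thus
\[
\tfrac12t^2\{m_2(1)+o(1)\}+t\{m_1(1)+o(1)\}+O(\log t)=0.
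\]
So $m_2(1)=0$, and $t\to-\infty$ gives $m_2(0)=0$. A nonnegative quadratic with two distinct zeros vanishes identically, so $m_2\equiv0$. With that term removed, the same limits give $m_1\equiv0$. As $1$, $\log w$ and $\log(1-w)$ are linearly independent, we conclude that $\dot\alpha_k+\sum_{j:w_j=1}\rho_j=0$.

Letting $\zeta$ vary and using (C) and \eqref{eq:cone}, we have shown the following. The $U^\perp\times U^\perp$ block of $\dot C$ is zero. Each $H_k$ has its columns in $U$. Each $\Theta_j$ equals $\Theta^*_{k(j)}+\Delta_j$, where $\Delta_j\ne0$ has its columns in $U$. Moreover, $\dot\alpha_k=-\sum_{j:k(j)=k}\rho_j$, so the $\T$ terms in \eqref{eq:Lambda} combine into the differences \eqref{eq:within}.

\emph{Step 2: Conditioning on the allocation.} Write $x^\perp$ for the projection of $x$ on $U^\perp$. By Assumption \ref{a:conc}, there is an affine map $A:U^\perp\to U$ such that $x\mapsto x-A(x^\perp)$ sends every $\nu_k^0$ into $U^\perp$. This change of variables preserves the form of \eqref{eq:Lambda}, the hypotheses, and the conclusions of Step 1. We may thus assume that $\nu_k^0\in U^\perp$.

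Take $f(x)=g(x^\perp)e^{v'x}$, where $v\in U$ and $g$ is smooth with compact support. Put $q(z,v)=v'C^0(z)v$, and let $\tilde\E$ denote expectation with $\chi\sim\mathcal N(\Phi^*(z)'v,I_M)$. Then $\Lambda f=0$ becomes
\begin{equation}\label{eq:weak}
\E\Big[e^{q(Z,v)/2}\big\{g(\nu^0(Z))\psi(Z,v)+\nabla g(\nu^0(Z))'R(Z,v)\big\}\Big]=0,
\end{equation}
where $R(z,v)=\{\dot\nu(z)+\dot C(z)v\}^\perp$ and
\begin{align*}
\psi(z,v)={}&v'\dot\nu(z)+\tfrac12v'\dot C(z)v+\tfrac12\sum_kz_k^2\tilde\E(v'H_k\xi)^2\\
&+\sum_j\rho_j\int_0^1\big(\tilde\E e^{sz_{k(j)}v'\Delta_j\xi}-1\big)\mu_{k(j)}(ds).
\end{align*}

Multiply $g$ by an affine function that vanishes at all the $\nu_k^0$. Equation \eqref{eq:weak} then shows that $R$ is parallel to their affine hull. Thus $R=\sum_kR_k\nu_k^0$ for unique $R_k$ with $\sum_kR_k=0$. Next replace $g$ by $ge^{-t\zeta}$ for a $k$-coordinate $\zeta$, divide by $t\,\E e^{-tZ_k}$, and let $t\to\infty$. The tilted law of $Z$ converges to a Dirichlet law on the facet $\{z_k=0\}$. Hence $R_k=0$ on that facet.

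In particular, $R$ vanishes at the vertices. Taking $v=0$ gives $\dot\nu^\perp=0$, so $R$ is a homogeneous quadratic in $z$ with no square terms. Restricting it to the edges, we find vectors $b_{kl}\in U$ such that
\begin{equation}\label{eq:R}
\{\dot C(z)v\}^\perp=R(z,v)=\sum_{k<l}z_kz_l(b_{kl}'v)(\nu_k^0-\nu_l^0).
\end{equation}
Now let $g\circ\nu^0$ be compactly supported in the open simplex, and integrate \eqref{eq:weak} by parts against the Dirichlet density. We obtain
\begin{equation}\label{eq:odd}
\psi(z,v)=\sum_{k<l}(b_{kl}'v)\Big\{\alpha_k^0z_l-\alpha_l^0z_k+\tfrac12z_kz_l(\partial_{z_k}-\partial_{z_l})q(z,v)\Big\}.
\end{equation}

\emph{Step 3: Positivity.} The right side of \eqref{eq:odd} is odd in $v$. Let $z$ lie in the open simplex, and let $v\in U\cap\ker C^0(z)$. Then $\tilde\E=\E$, and $\psi(z,v)+\psi(z,-v)=0$ reads
\[
v'\dot C(z)v+\sum_kz_k^2\E(v'H_k\xi)^2+2\sum_j\rho_j\int_0^1\E\{\cosh(sz_{k(j)}v'\Delta_j\xi)-1\}\mu_{k(j)}(ds)=0.
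\]
Every term is nonnegative, so $H_k'v=0$ almost surely and $\Delta_j'v=0$. By Assumption \ref{a:range}, these vectors $v$ span $U$ as $z$ varies. Hence $H_k=0$, and no index $j$ remains. It follows that $\dot\alpha=0$. This is the only use of Assumption \ref{a:range}.

We are left with $\psi=v'\dot\nu(z)+\frac12v'\dot C(z)v$, and we compare degrees in $v$ in \eqref{eq:odd}. Degree two shows that the $U\times U$ block of $\dot C$ is zero. Restrict the part of degree three to the edge from $e_k$ to $e_l$, divide by $z_kz_l$, and differentiate along the edge. This gives
\[
(b_{kl}'v)\,v'C^0(e_k-e_l)v=0\qquad\text{for all }v\in U.
\]
If $b_{kl}\ne0$, then $C^0(e_k-e_l)=0$. By \eqref{eq:cone}, the matrix $\dot C(e_k-e_l)$ is then positive semidefinite. Its diagonal blocks vanish, so it is zero, which contradicts \eqref{eq:R}. Hence all $b_{kl}$ vanish and $\dot C=0$. Degree one now gives $\dot\nu=0$. \hfill$\square$

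\subsection{Proof of Lemma \ref{lem:inverse}}

Choose a sequence $f_1,f_2,\dots$, dense in the real Schwartz space, of functions whose Fourier transforms have compact support. We first show that, for some $n$ and all $\omega\in\Omega_K$ with $\sigma=\sigma^0$,
\begin{equation}\label{eq:latent}
\max_{l\le n}|\E_\omega f_l(X)-\E_{\omega^0}f_l(X)|\ge D(\omega)/n.
\end{equation}
Otherwise, choose $\omega_n$ violating \eqref{eq:latent} for each $n$. Then $D(\omega_n)>0$, and $X$ converges in law to its true distribution. Lemma \ref{lem:ident} gives $D(\omega_n)\to0$. This already proves \eqref{eq:latent} on $\{D\ge\eta\}$, without Assumption \ref{a:range}.

\emph{Step 1: Normalization.} Pass to a subsequence on which the minimizing grouping and its leaders are fixed. Since $\bar C\to C^0$, the merged matrices are bounded, and we may assume that $\bar\Theta_k\to\Theta_k^*$. The Cauchy--Schwarz inequality gives $|\Theta_{j_k}-\bar\Theta_k|\lesssim D^{1/2}$, so the leaders have the same limits. We may also assume that each feature is of one of three types:
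\begin{itemize}
\item \emph{close}, if $\Theta_j$ converges to one of the $\Theta_k^*$;
\item \emph{separated}, if it converges to some other matrix;
\item \emph{escaping}, if $|\Theta_j|\to\infty$.
\end{itemize}
Move each close feature to the group of its limit. A feature that moves has vanishing weight, so the leaders do not change.

Let $\hat\alpha_k$ and $\hat\Theta_k$ be the total weight and the weighted mean of the close features in $I_k$. They define a parameter $\hat\omega\in\Omega_{K_0}$. Put
\[
\kappa_n=\delta(\hat\omega)+\sum_k\sum_{j\in I_k\text{ close}}\alpha_j|\Theta_j-\hat\Theta_k|^2+\sum_{j\text{ separated}}\alpha_j+\sum_{j\text{ escaping}}\alpha_j\log|\Theta_j|.
\]
Then $\kappa_n\to0$. For the new grouping, $|\bar\omega-\hat\omega|$ is at most a constant times the total weight of the features that are not close. Since a leader is heaviest in its group, sums over the close members of $I_k$ satisfy
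\[
\sum_j\alpha_j|\Delta_j|^2=\sum_j\alpha_j|\Theta_j-\hat\Theta_k|^2+\hat\alpha_k|\Theta_{j_k}-\hat\Theta_k|^2\le(1+K)\sum_j\alpha_j|\Theta_j-\hat\Theta_k|^2.
\]
Therefore $0<D(\omega_n)\lesssim\kappa_n$.

Let $E_k=\sum_jV_j(\Theta_j-\hat\Theta_k)$, where the sum is over the close members of $I_k$ and $V$ is Dirichlet with their weights. Along a further subsequence, the quantities
\[
\frac{(\hat\alpha,\hat\nu,\hat C)-(\alpha^0,\nu^0,C^0)}{\kappa_n},\quad\frac{\operatorname{Cov}(E_k)}{\kappa_n},\quad\frac{\alpha_j}{\kappa_n}\ (j\text{ separated}),\quad\sum_{j\text{ escaping}}\frac{\alpha_j\log|\Theta_j|}{\kappa_n}
\]
converge. Call their limits $(\dot\alpha,\dot\nu,\dot C)$, $\operatorname{Cov}(H_k)$, $\rho_j$ and $\rho_\infty$. By (D3), they are not all zero. Condition \eqref{eq:cone} holds because $\hat C(z)$ is positive semidefinite for every $z\in\R^{K_0}$.

\emph{Step 2: Expansion.} We claim that, for every Schwartz function $f$,
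\begin{equation}\label{eq:expand}
\{\E_{\omega_n}f(X)-\E_{\omega^0}f(X)\}/\kappa_n\to\Lambda f,
\end{equation}
where the $\Theta_j$ in \eqref{eq:Lambda} are the limits of the separated features. We pass from $\omega^0$ to $\omega_n$ in three stages.

First replace $\omega^0$ by $\hat\omega$. The integral of $f$ against $\mathcal N(m,C)$ is continuously differentiable on the convex set $\{C\succeq0\}$, with derivatives $\E\nabla f$ in $m$ and $\frac12\E\nabla^2f$ in $C$. Differentiating along the segment from $(\alpha^0,\nu^0,C^0)$ to $(\hat\alpha,\hat\nu,\hat C)$ produces the first line of \eqref{eq:Lambda}.

Second, split the $\hat\Theta_k$ into the close features. By (D2), this adds $\sum_kZ_kE_k\xi$ to $X$, where the $E_k$ are centered and independent of each other and of $(Z,\xi)$. They tend to zero uniformly, so $\E|E_k|^3=o(\kappa_n)$. A second-order Taylor expansion produces the $H_k$ term.

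Third, add the remaining features one at a time. Suppose that the current model has concentration $t$ and latent vector $X$. Adding a feature $\Theta$ of weight $a$ changes $\E f(X)$ by
\begin{equation}\label{eq:add}
\frac1{\mathrm B(a,t)}\int_0^1h(s)s^{a-1}(1-s)^{t-1}ds,\qquad h(s)=\E[f((1-s)X+s\Theta\xi)-f(X)].
\end{equation}
At each stage, $t\to\tau^0$ and $1/\mathrm B(a,t)\sim a$. By (D1), $(X,\xi)$ converges in law to $(\sum_kZ_k\Theta_k^*\xi,\xi)$ with $Z\sim\Dir(\alpha^0)$. Since $f$, $\nabla f$ and $x'\nabla f(x)$ are bounded, we have
\[
|h(s)|\lesssim1\wedge s(1+|\Theta|),
\]
whatever the law of $X$. For a separated feature with limit $\Theta_j$, dominated convergence shows that \eqref{eq:add} equals $a\{\T_{\Theta_j}f+o(1)\}$.

For an escaping feature, put $L=\log|\Theta|$, so that $aL\to0$. Values of $s$ outside $[L/|\Theta|,1/L]$ contribute $O(\log L)$ to the integral. Uniformly on that interval, $s^a(1-s)^{t-1}\to1$ and $|s\Theta\xi|\to\infty$ in probability, so $h(s)\to-\E_{\omega^0}f(X)$. Thus \eqref{eq:add} equals $-aL\{\E_{\omega^0}f(X)+o(1)\}$. This proves \eqref{eq:expand}.

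By the choice of $\omega_n$, we have $\Lambda f_l=0$ for every $l$. Since $\Lambda$ is continuous on the Schwartz space, $\Lambda=0$. This contradicts Lemma \ref{lem:tangent}, and \eqref{eq:latent} follows. When $K=K_0$, the $H_k$ and $\rho_j$ are absent, so Assumption \ref{a:range} is not used.

\emph{Step 3: Observation noise.} The least squares estimate $\hat X_i=(S_iS_i')^{-1}S_iY_i$ is the sum of $X_i$ and an independent $\mathcal N(0,\sigma^2(S_iS_i')^{-1})$ error. Write $f_l(x)=\int e^{\mathrm iu'x}\hat f_l(u)\,du$, and define
\[
g_{il}(x)=\int\exp\big\{\mathrm iu'x+\tfrac12(\sigma^0)^2u'(S_iS_i')^{-1}u\big\}\hat f_l(u)\,du,\qquad l\le n.
\]
These functions are real and uniformly bounded. When $\sigma=\sigma^0$, they satisfy $\E_\omega g_{il}(\hat X_i)=\E_\omega f_l(X)$. In general the two sides differ by $O(1\wedge|\sigma-\sigma^0|)$, which bounds the total variation distance between the two error laws.

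Choose a unit vector $u_i$ with $S_iu_i=0$. Then $\E_\omega\cos(u_i'Y_i)=e^{-\sigma^2/2}$, and $|e^{-\sigma^2/2}-e^{-(\sigma^0)^2/2}|\gtrsim1\wedge|\sigma-\sigma^0|$. Let $T_i$ consist of $\cos(u_i'Y_i)$ and the $g_{il}(\hat X_i)$. Up to a constant, $|\E_\omega\bar T_N-\E_{\omega^0}\bar T_N|$ dominates both $1\wedge|\sigma-\sigma^0|$ and the left side of \eqref{eq:latent}. Replacing $\sigma$ by $\sigma^0$ changes $D$ by at most $1\wedge|\sigma-\sigma^0|$. All assertions follow, where for the last one we use \eqref{eq:latent} on $\{D\ge\eta/2\}$. \hfill$\square$

\subsection{Bounds on the Integrated Likelihood}\label{app:bounds}

Put $\epsilon=N^{-1/2}$, and let $\V(t)$ be the Lebesgue measure of $\{\bar\omega\in\Omega_{K_0}:\delta(\bar\omega)\le t\}$. The function $\delta^2$ is a nonzero polynomial with a nonempty zero set and bounded sublevel sets. The volume asymptotics given by resolution of singularities \citep[Theorem 7.1]{watanabe} state that $\V(t)\asymp t^\lambda|\log t|^m$ as $t\to0$, for some $\lambda>0$ and some integer $m\ge0$. Consequently, for small fixed $\eta$,
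\begin{equation}\label{eq:vol}
\int_{\delta\le\eta}e^{-\delta/\epsilon}\,d\bar\omega\asymp\V(\epsilon).
\end{equation}
We now follow the usual scheme of prior mass and testing \citep{gv}, keeping the exact order in both parts.

\emph{Lower bound.} Suppose that the Kullback--Leibler divergence of each observation is $O(\epsilon^2)$, uniformly over $\omega$ in a set $G_N$. Since $\E_{\omega^0}(\log\mathcal L_N)_+\le1$, we have $\E_{\omega^0}|\log\mathcal L_N|=O(1)$ on $G_N$. Jensen's inequality for the prior restricted to $G_N$ gives
\begin{equation}\label{eq:jensen}
\log\ML_K\ge\log\Pi(G_N)-O_P(1).
\end{equation}

To bound the divergence, let $Q_0$ be a Gaussian law of dimension at most $n_{\max}$ with covariance at least $(\sigma^0)^2I$. Let $Q_\Xi$ be obtained by adding a random perturbation $\Xi$ to its mean and covariance. If $|\Xi|$ is bounded by a sufficiently small constant, then
\begin{equation}\label{eq:KL}
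\mathrm{KL}(Q_0\,\|\,\E Q_\Xi)\lesssim\big(|\E\Xi|+\E|\Xi|^2\big)^2.
\end{equation}
Indeed, standardize $Q_0$. The ratio $dQ_\Xi/dQ_0$ at $y$, its reciprocal, and its first two derivatives in $\Xi$ are all $O(e^{|y|^2/8})$. By Taylor's formula, $h=\E\,dQ_\Xi/dQ_0$ satisfies $|h-1|\lesssim(|\E\Xi|+\E|\Xi|^2)e^{|y|^2/8}$, and $1/h\lesssim e^{|y|^2/8}$. Now \eqref{eq:KL} follows from $\mathrm{KL}\le\int(h-1)^2h^{-1}dQ_0$.

Fix a small $\eta>0$ and place all features $j>K_0$ in the group of feature $1$. Define $G_N$ by
\[
\delta(\bar\omega)\le\epsilon,\qquad \alpha_j\le\eta,\quad|\Delta_j|\le\eta,\quad\alpha_j|\Delta_j|^2\le\epsilon\quad(j>K_0).
\]
By (D2), $X=\sum_k\bar Z_k\bar\Theta_k\xi+\bar Z_1E\xi$, where $E$ is centered and independent of $(\bar Z,\xi)$. We have $|E|\le2\eta$, and $\E|E|^2\lesssim\epsilon$ by (D3). Given $\bar Z=z$ and $E$, the law of $Y_i$ is Gaussian. It differs from the true conditional law by a perturbation $\Xi$ with $|\Xi|\lesssim\eta+\epsilon$ and $|\E\Xi|+\E|\Xi|^2\lesssim\epsilon$, uniformly in $z$. The divergence between $\Dir(\alpha^0)$ and $\Dir(\bar\alpha)$ is $O(\epsilon^2)$. The chain rule and \eqref{eq:KL} thus show that \eqref{eq:jensen} applies.

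The map $\omega\mapsto(\bar\omega,(\alpha_j,\Delta_j)_{j>K_0})$ has unit Jacobian, and the prior density on $G_N$ is comparable to $\prod_{j>K_0}\alpha_j^{c-1}$. Also,
\[
\int_0^\eta a^{c-1}\min(\eta^2,\epsilon/a)^{d/2}\,da\asymp J_N.
\]
Hence, without Assumption \ref{a:range},
\begin{equation}\label{eq:lower}
\log\ML_K\ge\log\{\V(\epsilon)J_N^{K-K_0}\}-O_P(1).
\end{equation}

\emph{Upper bound.} Let $A_N=\{|\bar T_N-\E_{\omega^0}\bar T_N|\le t\epsilon\}$. By choosing $t$ large, we can make its probability under $\omega^0$ arbitrarily close to one, uniformly in $N$. Lemma \ref{lem:inverse} and Hoeffding's inequality give
\[
\Pr{}_\omega(A_N)\lesssim e^{-aND(\omega)^2}\lesssim e^{-D(\omega)/\epsilon}
\]
for some $a>0$, with constants depending on $t$. Since $\E_{\omega^0}[\mathbf 1_{A_N}\mathcal L_N(\omega)]=\Pr_\omega(A_N)$, Markov's inequality yields, for any deterministic sets $B_N$,
\begin{equation}\label{eq:upper}
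\int_{B_N}\mathcal L_N\,d\Pi=O_P\Big(\int_{B_N}e^{-D/\epsilon}\,d\Pi\Big).
\end{equation}
Without Assumption \ref{a:range}, the same argument gives \eqref{eq:upper} for $K=K_0$. For any $K$, any prior and any $\eta>0$, it gives
\begin{equation}\label{eq:exp}
\int_{D\ge\eta}\mathcal L_N\,d\Pi=O_P(e^{-aN})\quad\text{for some }a>0.
\end{equation}

It remains to describe the measure $e^{-D/\epsilon}d\Pi$. Its mass on $\{D\ge\eta\}$ is at most $e^{-\eta/\epsilon}$, which is negligible. For small $\eta$, divide $\{D<\eta\}$ into finitely many pieces according to the grouping, the leaders, and the set of $j$ with $|\Delta_j|>1$. On each piece, $\tau$, $\sigma$ and the weights of the leaders lie in compact subsets of $(0,\infty)$. The prior density of $(\alpha,\sigma)$ is therefore at most a constant times the product of $\alpha_j^{c-1}$ over redundant $j$.

A matrix $\Theta_j$ with $|\Delta_j|>1$ does not enter $\bar\omega$. We integrate it out against its prior and record $\Delta_j=*$, with the convention $|*|=1$. We bound the densities of the other matrices by a constant, and change variables as in the lower bound. Since $\log(1+x)\ge(1\wedge x)/2$, the resulting measure is at most a constant times
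\begin{equation}\label{eq:product}
\mathbf 1\{\delta\le\eta\}e^{-\delta/\epsilon}d\bar\omega\ \otimes\bigotimes_{j\text{ redundant}}Q_N(d\alpha_j,d\Delta_j),\qquad
Q_N(da,d\Delta)=a^{c-1}e^{-a|\Delta|^2/(2\epsilon)}\,da\,\mu(d\Delta).
\end{equation}
Here $0<a<\tau^0+1$, and $\mu$ is Lebesgue measure on the unit ball of $\R^d$ plus a unit mass at $*$. The marginal density of $a$ under $Q_N$ is comparable to, and in particular bounded by a constant times,
\begin{equation}\label{eq:marg}
a^{c-1}(1+a/\epsilon)^{-d/2}.
\end{equation}
Its total mass is of order $J_N$. With \eqref{eq:vol}, this gives
\begin{equation}\label{eq:total}
\int e^{-D/\epsilon}\,d\Pi\lesssim\V(\epsilon)J_N^{K-K_0}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:cons}}

The first assertion follows from \eqref{eq:lower} and \eqref{eq:exp}. For the second, suppose that $D(\omega_n)\to0$. By (D1),
\[
X-\sum_k\bar Z_k\Theta_{j_k}\xi=\sum_jZ_j\Delta_j\xi\to0\quad\text{in probability}.
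\]
Also $|\Theta_{j_k}-\bar\Theta_k|\to0$. So $(\bar Z,X,\sigma)$ converges in law to $(Z,X,\sigma^0)$ under $\omega^0$. For a fixed value of $Y_i$, its conditional density given $(X,\sigma)$ is positive, bounded and continuous when $\sigma$ is near $\sigma^0$. Bayes' formula gives
\[
\sup_{D(\omega)<\eta}\big|\E_\omega[\varphi(\bar Z_i)\mid Y_i]-\E_{\omega^0}[\varphi(Z_i)\mid Y_i]\big|\to0\quad\text{as }\eta\to0.
\]
Average over the posterior of $\omega$ and use the first assertion. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:phase}}

On $\{D>L_N\epsilon\}$, we have $e^{-D/\epsilon}\le e^{-L_N/2}e^{-D/(2\epsilon)}$. Replacing $\epsilon$ by $2\epsilon$ does not change the order in \eqref{eq:total}. By \eqref{eq:lower} and \eqref{eq:upper}, this set has posterior probability $O_P(e^{-L_N/2})$.

By \eqref{eq:lower}, \eqref{eq:upper} and \eqref{eq:product}, it now suffices to show that each excluded set of values of $(\alpha_j,\Delta_j)$ has $Q_N$-measure $o(J_N)$.

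(i) Put $a=\epsilon t$. Then \eqref{eq:marg} becomes the measure $\epsilon^ct^{c-1}(1+t)^{-d/2}dt$. As $0<c<d/2$, this is $J_N$ times a fixed finite measure on $(0,\infty)$. Its mass outside $[1/L_N,L_N]$ is $o(J_N)$. For the last claim, apply what we have proved with a sequence $L_N^*\to\infty$ that is $o(L_N\wedge N^{1/2})$. The leaders are then the $K_0$ heaviest features. Their weights and matrices differ from the merged ones by at most a constant times the total redundant weight, which is $O(L_N^*\epsilon)$.

(ii) The interval $(0,\epsilon)$ has mass $O(\epsilon^c)$, and \eqref{eq:marg} is at most $\epsilon^c/a$. The excluded values of $a$ thus have mass $O\{\epsilon^c(1+L_N^{-1}\log N)\}=o(J_N)$.

(iii) The atom $*$ has mass $O(\epsilon^c)=o(J_N)$. Away from it, put $\Delta=\epsilon^{1/2}x$. Then $Q_N/J_N$ is dominated by $a^{c-1}e^{-a|x|^2/2}\,da\,dx$ on $(0,\tau^0+1)\times\R^d$. This measure does not depend on $N$, and it is finite because $c>d/2$. It gives vanishing mass to the sets where $a<1/L_N$, where $|x|>L_N$, and where the first column of $x$ has norm less than $1/L_N$. \hfill$\square$

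\subsection{Proof of Theorem \ref{thm:bf}}

For $K\ge K_0$, equations \eqref{eq:lower}, \eqref{eq:upper} and \eqref{eq:total} give
\begin{equation}\label{eq:evidence}
\log\ML_K=\log\V(\epsilon)+(K-K_0)\log J_N+O_P(1).
\end{equation}
Subtract the case $K=K_0$. For $K<K_0$, we have $D\equiv1$, so \eqref{eq:exp} applies, while $\V(\epsilon)$ is only polynomially small. Selection is consistent because $J_N\to0$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:M}}

For $z$ near $e_1$ and $\tilde z$ near $e_2$, the matrix $(\Phi^0(z),\Phi^0(\tilde z))$ has rank $2M_0$. The two ranges then meet only at zero, so Assumption \ref{a:range} holds.

Let $\Sigma$ be the $K_0P\times K_0P$ matrix with blocks $\Phi_k\Phi_l'$. We claim that $|C-C^0|\asymp|\Sigma-\Sigma^0|$. Otherwise, a limit of matrices $(\Sigma-\Sigma^0)/|\Sigma-\Sigma^0|$ is a nonzero symmetric matrix that is nonnegative on $\ker\Sigma^0$, has zero diagonal blocks, and has antisymmetric off-diagonal blocks. Let $A$ be its $(k,l)$ block. The quadratic form $u'Av$ is nonnegative on
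\[
\mathcal K=\{(u,v):(\Phi_k^0)'u+(\Phi_l^0)'v=0\}.
\]
For $(u,v)\in\mathcal K$, the rank condition provides $w$ with $(\Phi_k^0)'w=(\Phi_k^0)'u$ and $(\Phi_l^0)'w=(\Phi_l^0)'v$. Then
\[
(u,v)=(w,w)+(u-w,0)+(0,v-w).
\]
Each summand lies in $\mathcal K$ and is a zero of the form. The zeros of a nonnegative quadratic form make up a subspace, so the form vanishes on $\mathcal K$. Every $u$ has a partner $v$ with $(u,v)\in\mathcal K$, and we may add any element of $\ker(\Phi_l^0)'$ to $v$. Hence $A$ vanishes on $\ker(\Phi_l^0)'$. By the symmetric argument and $A'=-A$, it also vanishes on $\ker(\Phi_k^0)'$. These two kernels span $\R^P$, so $A=0$. This contradiction proves the claim, and Theorem \ref{thm:phase} gives the rate for the cross-covariances.

To compute $\V$, stack the loadings into a $K_0P\times M$ matrix, and change basis so that $\Sigma^0=\operatorname{diag}(I_{M_0},0)$. Up to constants, $|\Sigma-\Sigma^0|\le\epsilon$ imposes two conditions. First, the leading $M_0$ rows must be orthonormal to within $\epsilon$, which has volume of order $\epsilon^{M_0(M_0+1)/2}$. Second, each other row must have a component of size at most $\epsilon$ in their span, and one of size at most $\epsilon^{1/2}$ orthogonal to it. This contributes $\epsilon^{(M+M_0)/2}$ per row. The weights, means and $\sigma$ contribute $\epsilon^{K_0(P+1)+1}$. Thus $\V(\epsilon)\asymp\epsilon^{\lambda_M}$, and \eqref{eq:evidence} gives the expansion.

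The exponent $\lambda_M$ is strictly increasing in $M$. If $M<M_0$, pad the fitted loadings with zero columns. Then $\bar\Phi_1\bar\Phi_1'$ has rank less than $M_0$, so $D$ is bounded below and \eqref{eq:exp} applies. It also applies if $K<K_0$. This proves consistent selection. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:general}}

The projection $X^\perp$ follows a model of the form \eqref{eq:model} in dimension $P-r$, with true loadings equal to zero. This model satisfies Assumptions \ref{a:conc} and \ref{a:range}. Applying the construction in Lemma \ref{lem:inverse} to $\hat X_i^\perp$ gives statistics of the original data that satisfy the inverse bound for the distance of the projected model. Hence \eqref{eq:upper} holds with that distance.

The projected prior density is bounded. So \eqref{eq:product} and \eqref{eq:marg} hold with $d_\perp$ in place of $d$, and with $\V$ replaced by
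\[
\V_\perp(\epsilon)\asymp\epsilon^{K_0+1+K_0(P-r)(1+M/2)}.
\]
If more than $K_0$ weights exceed $x\ge\epsilon$, then one of them is redundant. The integral of $\mathcal L_N$ over this event is therefore
\[
O_P\big\{\V_\perp(\epsilon)\,\epsilon^{c(K-K_0)}(\epsilon/x)^{d_\perp/2-c}+e^{-\eta/\epsilon}\big\}.
\]

For the denominator, we use \eqref{eq:lower} in the full model, where $J_N=\epsilon^c$. Perturb the last $M-M_0$ columns of the true loadings by a small multiple of $\epsilon^{1/2}$, and all other parameters by a small multiple of $\epsilon$. This shows that
\[
\V(\epsilon)\gtrsim\epsilon^{K_0+1+K_0P\{1+(M+M_0)/2\}}\asymp\epsilon^b\,\V_\perp(\epsilon).
\]
The event thus has posterior probability $O_P\{\epsilon^{-b}(\epsilon/x)^{d_\perp/2-c}\}+o_P(1)$. For $x=L_N\epsilon^{1-\beta}$, this tends to zero. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:example}}

Let $\mathsf J$ be the $2\times2$ rotation by a right angle. For $P\times2$ matrices, define
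\[
\mathcal A=\{F:|FF'-C^0(e_1)|\le\epsilon\},\qquad\mathcal B(F)=\{G:|G|^2\le\epsilon,\ |FG'+GF'|\le\epsilon\}.
\]
If $F$ has rank two, the kernel of $G\mapsto FG'+GF'$ is the line spanned by $F\mathsf J$. So $\mathcal B(F)$ has volume of order $\epsilon^{2P-1/2}$, uniformly on compact sets of such $F$. It follows that
\[
\V(\epsilon)\asymp\epsilon^{2P+3}\operatorname{vol}(\mathcal A)\,\epsilon^{2P-1/2}.
\]
Since \eqref{eq:upper} holds for $K=K_0$, we have $\ML_2=O_P\{\V(\epsilon)\}$.

For $K=3$, group feature $3$ with feature $1$, and take $\alpha_3\in[\alpha_1^0/4,\alpha_1^0/3]$. Write $\Delta_3=(h,\Psi)$. Let $V$ be the centered version of $Z_3/(Z_1+Z_3)$, and let $s^2\asymp1$ be its variance. The matrices
\[
O_t=\begin{pmatrix}\cos t\;I_2&\sin t\;\mathsf J\\ \sin t\;\mathsf J&\cos t\;I_2\end{pmatrix}
\]
form a one-parameter group of orthogonal matrices. For $0\le t\le\epsilon^{1/4}$, consider the parameters for which $(\bar\alpha,\bar\nu,\sigma)$ is within $\epsilon$ of the truth, $|h|^2\le\epsilon$, $\bar\Phi_2\in\mathcal B(\bar\Phi_1)$, and
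\[
(\bar\Phi_1,s\Psi)=(F,G)O_t\quad\text{with }F\in\mathcal A,\ |G|^2\le\epsilon.
\]
For each $t$, this set has prior mass of order $\V(\epsilon)\epsilon^{d/2}$. If the sets for $t$ and $\tilde t$ meet, then $|\sin(t-\tilde t)F\mathsf J|\le2\epsilon^{1/2}$ for some $F\in\mathcal A$, so $|t-\tilde t|\lesssim\epsilon^{1/2}$. Their union $G_N$ therefore has prior mass at least of order $\V(\epsilon)\epsilon^{d/2-1/4}$.

On $G_N$, orthogonality of $O_t$ gives $\bar\Phi_1\bar\Phi_1'+s^2\Psi\Psi'=C^0(e_1)+O(\epsilon)$. We also have $|\Psi|^2=O(\epsilon^{1/2})$. Since $F\mathsf JF'$ is antisymmetric, $\Psi\bar\Phi_1'+\bar\Phi_1\Psi'=O(\epsilon^{1/2})$. Given $\bar Z=z$ and $V$, the vector $X$ has mean $\bar\nu(z)+z_1Vh$ and loadings $z_1(\bar\Phi_1+V\Psi)+z_2\bar\Phi_2$. The perturbation in \eqref{eq:KL} thus satisfies $|\Xi|=O(\epsilon^{1/2})$ and $|\E\Xi|=O(\epsilon)$. As in Section \ref{app:bounds}, \eqref{eq:jensen} applies to $G_N$, and the result follows. \hfill$\square$

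\end{document}
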